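# Markovian Couplings of the ±1 Walk on Contingency Tables: An Example with a Threshold at Logarithmically Many Rows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $2\le m\le n$, and consider the $m\times(n+1)$ contingency tables whose rows sum to $mn$ and whose first $n$ columns sum to $m$. The usual $\pm1$ walk on these tables mixes in polynomial time. Hernek analyzed this walk for two rows by a Markovian coupling and asked whether the proof extends to more rows. For our tables and an absolute constant $\gamma>0$, we construct a Markovian coupling that meets in polynomial expected time when $m\le\gamma\ln n$. We also show that, for large $m$, every Markovian coupling needs expected time at least $e^{\gamma m}$ from some starting pair. The method therefore fails once $m/\ln n\to\infty$. The exponential lower bound also holds for $n\times n$ magic squares with line sum $n$.

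## 1. INTRODUCTION

Given positive integer vectors $r$ and $c$ with a common sum $N$, write $\Sigma_{rc}$ for the set of nonnegative integer arrays with row sums $r$ and column sums $c$. Statisticians use uniform samples from $\Sigma_{rc}$ to calibrate tests on two-way tables. A standard sampler [6] repeatedly selects two rows and two columns and adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the four cells where they cross, unless an entry would become negative.

Hernek [9] proved that this walk mixes in polynomial time when there are two rows. The proof couples two copies, one step at a time, so that their $\ell^1$ distance has nonpositive drift. The paper ends by asking whether the proof can be carried over to more rows.

In this paper we show that in general it cannot, whatever step-by-step coupling and distance are used. Let $\Sigma(m,n,s)$ be the set of $m\times(n+1)$ tables with all row sums $sn$ and with column sums $s,\dots,s,(m-1)sn$. Hernek's theorem itself implies that the walk on $\Sigma(m,n,s)$ mixes in polynomial time. For $s=m\le n$ and $m$ large, we prove that every Markovian coupling has worst-case expected meeting time $e^{\Omega(m)}$ (Theorem 1). The large last column is not the cause, since the same bound holds for magic squares.

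In the other direction, we give a polynomial coupling whenever $\binom{s+m-1}{m-1}$ is at most a small fixed power of $n$ (Theorem 2). For $s=m$, the two results place the breakdown of the method at order $\ln n$ rows.

The closest earlier work is that of Kumar and Ramesh [10], who proved an exponential lower bound for Markovian couplings of the Jerrum–Sinclair chain on certain bipartite graphs. We borrow their plan of showing that nearby typical states drift apart under every coupling. Here the $\ell^1$ distance need not drift upward, and most of our work goes into a potential that does. For the walk on $n\times n$ tables modulo $q$, Nestoridi and Nguyen [12, Proposition 1.3] showed that Markovian couplings need $\Omega(n^3)$ steps.

Among positive results, Dyer and Greenhill [7] applied path coupling [3] to a heat-bath chain with two rows, and Cryan et al. [5] treated any fixed number of rows by flows. Recent preprints prove rapid mixing for binary tables [8] and give a polynomial-time exact sampler for integer tables [13], both with arbitrary margins.

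## 2. THE MARKOV CHAIN

Let $m,n\ge2$ and $s\ge1$. Let $\mathcal C$ be the set of nonnegative integer $m$-vectors with sum $s$, and put $d=|\mathcal C|=\binom{s+m-1}{m-1}$. Deleting the last column identifies $\Sigma(m,n,s)$ with $\mathcal C^n$. From now on a table is such an $m\times n$ array, and a *line* is one of its rows or columns.

Writing $\mathbf 1_{ai}$ for a matrix unit, the walk has two kinds of moves, where $a\ne b$ and $i\ne j$:

1. *square moves* $[a,i;b,j]=-\mathbf 1_{ai}-\mathbf 1_{bj}+\mathbf 1_{aj}+\mathbf 1_{bi}$;
2. *short moves* $-\mathbf 1_{ai}+\mathbf 1_{bi}$, which use the deleted column.

A move *contains* the cells where it is nonzero. It is *legal* for $X$ if adding it to $X$ leaves all entries nonnegative. As in [9], the walk idles with probability $\frac12$ and otherwise proposes a uniformly random move. Each legal move is thus made with probability $p=1/[m(m-1)n(n+1)]$, and the stationary distribution $\pi$ is uniform. Let $\tau(\eta)$ be the worst-case time to come within total variation distance $\eta$ of $\pi$.

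**Lemma 1.** *On $\Sigma(m,n,s)$ we have $\tau(\eta)=O\big(m^2n^2s^2(n\ln d+\ln\eta^{-1})\big)$, where $\ln d\le m+s$.*

*Proof.* Let $A_1$ be the Laplacian of the graph on $\mathcal C$ in which an edge shifts one unit between two coordinates. Hernek's chain with $m$ columns of sum $s$ and row sums $s,(m-1)s$ has transition matrix $I-A_1/[2m(m-1)]$. By [9, Theorem 2], its mixing time is $O(m^2s^2(1+\ln\eta^{-1}))$. Letting $\eta\to0$ shows that $A_1$ has spectral gap $\Omega(s^{-2})$.

The short moves alone form a product of $n$ copies of this graph, and square moves only increase the Dirichlet form. Our walk therefore has gap $\Omega(p/s^2)$. It is lazy and reversible with $d^n$ states, so the bound follows. ∎

A *Markovian coupling* is a process $(X_t,Y_t)$ in which, given the joint past, each coordinate takes its next step according to the walk. Let $T$ be the first time that $X_t=Y_t$, and put
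$$T^*=\max_{X_0,Y_0}\ \inf_{\text{couplings}}\mathrm E[T].$$
We allow the coupling rule to depend on the past. This does not change $T^*$, because a finite stochastic shortest path problem with unit costs has an optimal memoryless policy [2].

One step of a coupling is a random pair $(M,M')$ of increments of $X$ and $Y$, each a move or zero. For a function $F$ of this step, write $\langle F\rangle=\mathrm E[F]/p$. The *weight* of an event is its probability divided by $p$. In particular, $\{M=L\}$ has weight 1 for every $L$ legal for $X$. The change of a quantity in one step is denoted by $\Delta$.

By a *magic square* we mean an $n\times n$ table with all line sums $n$. The same notation applies to magic squares, with $m=n$, no short moves, and the corresponding value of $p$.

## 3. BOUNDING THE COUPLING TIME FROM BELOW

In this section the state space is either $\Sigma(m,n,m)$ with $m\le n$ or the set of magic squares. Put $u=mn$. We fix a sufficiently small absolute constant $\epsilon>0$ and take $m$ large in terms of $\epsilon$.

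### 3.1. The Potential

Call a table $X$ *good* if it has the following properties.

- (G1) In every line, the fraction of zero entries lies in $[0.49,0.51]$.
- (G2) For all rows $a\ne b$, at least $0.24n$ columns $j$ have $X_{aj}=0<X_{bj}$.
- (G3) In a line of length $h$, any set of at most $2\epsilon h$ entries has sum at most $\sqrt\epsilon\,h$.

**Lemma 2.** *There is a constant $\gamma_1>0$ such that a uniform table fails to be good with probability at most $ne^{-\gamma_1m}$.*

*Proof.* Consider $h$ independent nonnegative integer variables $Z$ with $P(Z\ge k)\le0.6^k$ for all $k$. Each has $\mathrm E[1.5^Z]\le10$. They violate (G3) with probability at most $(5e/\epsilon)^{2\epsilon h}1.5^{-\sqrt\epsilon h}=e^{-\Omega(h)}$.

In $\Sigma(m,n,m)$ the columns are independent, and
$$P(X_{aj}=0)=\frac{m-1}{2m-1},\qquad P(X_{aj}=0<X_{bj})=\frac m{4m-2},\qquad P(X_{aj}\ge k)\le\Big(\frac m{2m-1}\Big)^k.$$
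The estimate above and Hoeffding's inequality handle the conditions on rows. A column has the law of $m$ independent geometric variables, with $P(Z=k)=2^{-k-1}$, conditioned to have sum $m$. The conditioning event has probability $d4^{-m}\ge1/(6m)$, so the same estimates handle columns. A union bound finishes this case.

For magic squares, let $F(a,b)$ count the $a\times b$ tables with row sums $b$ and column sums $a$. Put $d_k=\binom{2k-1}k=4^k(4\pi k)^{-1/2}e^{O(1/k)}$. Canfield and McKay [4, Theorem 1] proved that $F(a,b)\sim e^{1/2}d_b^{\,a}d_a^{\,b}/d_{ab}$ when $a,b\to\infty$ with $a/b\to1$. Hence
$$F(n,n-2)/F(n,n)=O(n16^{-n})=O(d_n^{-2}).$$
The number of tables cannot decrease when the row sums move down in the dominance order (see [1]). So two prescribed columns have at most $F(n,n-2)$ completions. The joint law of two parallel lines is therefore at most $O(1)$ times the uniform law on $\mathcal C^2$, and at most $O(n^2)$ times the law of $2n$ independent geometric variables. The same estimates now apply. ∎

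For a pair of tables put $D=X-Y$ and $\Phi=\sum_e|D_e|$. A cell $e$ is *dirty* if $D_e\ne0$ and *clean* otherwise. A line is clean if all its cells are. A dirty cell is *exposed* if $X_e=0$ or $Y_e=0$. A move can be legal for just one of the tables only if it subtracts from an exposed cell.

We make two corrections to $\Phi$. The first rewards exposed cells that have little else on their lines. Call a line *thin* if $\sum D_e^2\le2$ along it. Its *score* is

- 0 if it is not thin;
- 1 if it is thin and has two exposed cells;
- 2 otherwise.

The *level* of an exposed cell is the sum of the scores of its row and its column. Let $K_\ell$ be the set of exposed cells of level at least $\ell$, and let $k_\ell=|K_\ell|$. Thus $k_0$ counts all exposed cells, and $k_5=0$.

The second correction penalizes dirty cells with large entries. A *cluster* is a set $S$ of one or two dirty cells. Put $w(S)=2m$ for a single cell or two cells in a row, $w(S)=2n$ for two cells in a column, and $w(S)=2$ otherwise. Summing over clusters, define
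$$W=\sum_Sw(S),\qquad Q=\frac1u\sum_Sw(S)\min_{e\in S}X_e.$$
With $\beta=10^{-5}$, our potential is
$$\Psi=\Phi-100\,Q+\sum_{\ell=1}^4\beta^{5-\ell}k_\ell.$$

### 3.2. The Steps of a Coupling

In Lemmas 3–7 we assume that $X$ is good and $\Phi\le\epsilon m$, and we consider an arbitrary coupled step $(M,M')$.

A move is *crowded* if it is a square move containing at least two dirty cells, or a short move containing a dirty cell. By the choice of $w$, there are at most $W$ crowded moves.

A step is *synchronous* if $M=M'$. Any other step is *crowded* if $M$ or $M'$ is crowded, so crowded steps have weight at most $2W$. Among the remaining steps, those with $\Delta\Phi>0$ are *rising* and those with $\Delta\Phi=0$ are *neutral*. Let $U$ be the weight of the rising steps.

**Lemma 3.** *Every step is synchronous, crowded, rising or neutral, and hence $\langle\Delta\Phi\rangle\ge U-16W$. A neutral step consists of two moves, at least one of them square. They agree on two clean cells in a line and otherwise contain different cells. Each square move among them contains exactly one dirty cell $e$ and decreases $|D_e|$.*

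*Proof.* Take a step that is neither synchronous nor crowded, and put $G=M-M'$. Let $q$ be the number of $M,M'$ that contain a dirty cell; these are square moves. Then
$$\Delta\Phi\ge\|G\|_1-2\sum_{e\text{ dirty}}|G_e|\ge\|G\|_1-2q.$$
The columns of $G\ne0$ sum to zero, so $\|G\|_1\ge2$. If neither increment is short, the rows also sum to zero and $\|G\|_1\ge4$. Hence $\Delta\Phi\ge0$. Since $|\Delta\Phi|\le8$ in every step, the first assertion follows.

Equality requires either two square moves with $q=2$ and $\|G\|_1=4$, or a square and a short move with $q=1$ and $\|G\|_1=2$. In both cases the moves have equal nonzero entries in exactly two cells. Two opposite corners and their signs determine a square move, so these cells lie in a line, and the moves share no other cell. Equality also requires $\sum_{e\text{ dirty}}|G_e|=q$, with each of these changes decreasing $|D_e|$. This gives the remaining assertions. ∎

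A neutral step is a *transfer* if each of its square moves is illegal for the other table. Such a move can be written $[a,i;b,j]$, where its dirty cell $(a,i)$ is exposed. We call $(a,i)$ its *source*. There are two possibilities.

1. The moves agree in column $j$. The other move is short, or is $[a,i';b,j]$ with source $(a,i')$. One unit of discrepancy *leaves row $a$* and goes from $(a,i)$ to $(b,i)$.
2. The moves agree in row $b$. The other move is $[a',i;b,j]$ with source $(a',i)$. One unit of discrepancy *leaves column $i$* and goes from $(a,i)$ to $(a,j)$.

Transfers have total weight at most $uk_0$. A transfer is *regular* if the line that is left has at least two exposed cells. This is automatic unless one of the moves is short. Call a step *irregular* if it is neither synchronous nor a regular transfer, and let $I$ be the weight of the irregular steps.

**Lemma 4.** $I\le9(U+2W)$.

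*Proof.* Put $B=U+2W$. If a move $L$ is legal for both tables, then the two events
$$\{M=L\ne M'\}\quad\text{and}\quad\{M'=L\ne M\}\tag{1}$$
have equal weight. As $L$ varies, a given step belongs to at most two such events.

A neutral step that is not a transfer uses a square move $L$ that is legal for both tables and has exactly one dirty cell $e$. In one of the tables, $L$ increases $|D_e|$. By Lemma 3, the corresponding event in (1) contains only rising and crowded steps, and our step lies in the other event. Summing over $L$, neutral steps that are not transfers have weight at most $2B$. So the steps that are neither synchronous nor transfers have weight at most $3B$.

Now take an irregular transfer, say $M=[a,i;b,j]$ and $M'=L=\mathbf 1_{aj}-\mathbf 1_{bj}$. The cells of $L$ are clean, so $L$ is legal for both tables. A transfer with $M=L$ would need a source in row $a$ at which $Y>0=X$. But the only exposed cell of that row has $X>0=Y$. Thus the first event in (1) contains no transfer. Summing over these $L$, and over the cases with the tables exchanged, irregular transfers have weight at most $2\cdot3B$. ∎

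### 3.3. The Analysis

The next lemma shows that a coupling which avoids irregular steps must drive exposed cells to higher levels.

**Lemma 5.** *For $\ell\ge1$, let $k_\ell^+$ and $k_\ell^-$ count the cells that enter and leave $K_\ell$ in one step. Then $k_\ell^\pm\le24$, and*
$$\langle k_\ell^-\rangle\le12uk_\ell+24I+48\epsilon uk_0\qquad(1\le\ell\le4),\tag{2}$$
$$\langle k_{\ell+1}^+\rangle+I\ge\frac u{40}(k_\ell-k_{\ell+1})\qquad(0\le\ell\le4).\tag{3}$$

*Proof.* The moves contain at most eight cells and meet at most eight lines. Any other cell that enters or leaves $K_\ell$ stays exposed and lies on a line whose score changes. That line is thin before or after the step, so it holds at most two such cells. Hence $k_\ell^\pm\le24$.

To prove (2), take $e\in K_\ell$. Let $R(e)$ consist of $e$ and the dirty cells on the thin lines through $e$, so that $|R(e)|\le3$. A cell lies in at most $2u$ moves. The steps in which $M$ or $M'$ meets $R(e)$ therefore have weight at most $12u$.

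In any other step, $e$ can leave $K_\ell$ only if a thin line through $e$ gains a dirty cell. Such a step is irregular or a transfer. In a transfer, the new dirty cell is $(b,i)$ or $(a,j)$ for a move $[a,i;b,j]$ with source $(a,i)$. The source is not in $R(e)$, so the thin line must be row $b$ or column $j$. Transfers in which row $b$ or column $j$ is not clean have weight at most $k_0\Phi(n+m)\le2\epsilon uk_0$. This proves (2).

To prove (3), we assign to each cell $e$ of level exactly $\ell$ at least $u/10$ legal moves of one table. Whenever that table makes one of them, either the step will be irregular or some cell will enter $K_{\ell+1}$.

*Case 1: some line through $e$ has score 1.* Let $f=(a,i)$ be the other exposed cell on that line. Assign the moves $[a,j;b,i]$ of $X$ for which row $b$ and column $j$ are clean and $X_{aj},X_{bi}>0$. By (G1) there are at least $u/10$ of them.

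These moves are legal for both tables, so they cannot occur in a transfer. If the step is synchronous, $f$ ceases to be exposed and no other dirty cell is touched. The score of the line rises to 2, and $e$ enters $K_{\ell+1}$.

*Case 2: both lines through $e=(a,i)$ have score 0 or 2.* In the table where $e$ is positive, assign the moves $[a,i;b,j]$ for which row $b$ and column $j$ are clean and
$$X_{bi}=X_{aj}=0<X_{bj}.$$
These three cells have the same values in $Y$. By (G1) and (G2), there are at least $(0.49-\epsilon)(0.24-\epsilon)u\ge u/10$ such moves. They are illegal for the other table, so the step is irregular or is a regular transfer with source $e$.

Suppose it is a regular transfer that leaves row $a$. That row has two exposed cells, so its score is not 2 and must be 0. After the step, $(b,i)$ is exposed and row $b$ is thin. Column $i$ changes only at $(a,i)$ and $(b,i)$. If its score was 2, then $|D_e|=1$, the cell $e$ becomes clean, and the score remains 2. Hence $(b,i)$ enters $K_{\ell+1}$. If the transfer leaves column $i$, the same argument applies to $(a,j)$, with rows and columns exchanged.

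An assigned move has a unique dirty cell. It adds to that cell in Case 1 and subtracts from it in Case 2. So each move of each table is assigned to at most two cells, and each step is counted at most four times. This proves (3). ∎

For each cluster $S$, choose a cell $e(S)\in S$ at which $X$ is smallest. Put
$$\omega_e=\frac1u\sum_{S:\,e(S)=e}w(S),\qquad Z=\sum_e\omega_eM_e.$$
Then $\sum_e\omega_e=W/u$ and $\omega_e\le(2m+2n\Phi)/u\le3\epsilon$.

**Lemma 6.** *We have $Q\le5\sqrt\epsilon\,\Phi$ and $\Delta Q\le Z+40\sqrt\epsilon\,1_{\{M\ne M'\}}$. Moreover,*
$$\langle Z\rangle\le-W/5+2\epsilon uk_0,\qquad\langle|Z|\rangle\le2W.$$

*Proof.* Before and after the step there are at most $2\epsilon m$ dirty cells, and no entry grows by more than one. At either time, consider the contribution to $Q$ of the clusters containing a given cell. By (G3), those within its row contribute at most $2\sqrt\epsilon+4\epsilon$, as do the pairs within its column. The others contribute at most $(2/u)(2\epsilon m)m\le4\epsilon$. The total is at most $5\sqrt\epsilon$, which gives the bound on $Q$.

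An old cluster $S$ contributes at most $w(S)(X+M)_{e(S)}/u$ after the step, whether or not it survives. A new cluster contains one of at most eight new dirty cells, and these arise only if $M\ne M'$. This gives the bound on $\Delta Q$.

By (G1), at most $0.51^2u+m\le0.27u$ legal moves add to a given cell $e$. If $X_e>0$, at least $(n-1)(0.49m-1)\ge0.48u$ legal moves subtract from it, so $\langle M_e\rangle\le-u/5$. A dirty cell with $X_e=0$ is exposed and has $\langle M_e\rangle\le-u/5+u/2$. Summing with the coefficients $\omega_e$ bounds $\langle Z\rangle$. Finally, $\langle|M_e|\rangle\le2u$ gives $\langle|Z|\rangle\le2W$. ∎

**Lemma 7.** *We have $\Psi\ge\Phi/2$, and $\mathrm E[e^{-\lambda\Delta\Psi}]\le1$ for an absolute constant $\lambda>0$.*

*Proof.* The first claim follows from Lemma 6. That lemma also gives $\Delta\Psi\ge\xi$, where
$$\xi=\Delta\Phi-100Z-4000\sqrt\epsilon\,1_{\{M\ne M'\}}+\sum_{\ell=1}^4\beta^{5-\ell}\Delta k_\ell.$$
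By (2) and (3),
$$\langle\Delta k_\ell\rangle\ge uk_{\ell-1}/40-13uk_\ell-25I-48\epsilon uk_0.$$
Multiply by $\beta^{5-\ell}$ and sum. The resulting coefficients of $k_1,k_2,k_3$ are positive, and (3) with $\ell=4$ gives $uk_4\le40I$. Hence
$$\sum_\ell\beta^{5-\ell}\langle\Delta k_\ell\rangle\ge(\beta^4/40-\epsilon)uk_0-570\beta I.$$
The event $M\ne M'$ has weight at most $I+uk_0$. For small $\epsilon$, Lemmas 3, 4 and 6 now give
$$\begin{aligned}\langle\xi\rangle&\ge U+4W-(570\beta+4000\sqrt\epsilon)I+(\beta^4/40-201\epsilon-4000\sqrt\epsilon)uk_0\\&\ge U/2+W+\beta^4uk_0/80.\end{aligned}$$

The negative part of $\xi$ satisfies
$$\xi^-\le8\cdot1_{\{\text{crowded}\}}+100|Z|+1_{\{M\ne M'\}}+\sum_{\ell=1}^4k_\ell^-.$$
Thus $\langle\xi^-\rangle=O(U+W+uk_0)=O(\langle\xi\rangle)$. Since $|\xi|\le10$, we obtain
$$\langle\xi^2\rangle\le10\big(\langle\xi\rangle+2\langle\xi^-\rangle\big)\le C\langle\xi\rangle$$
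for an absolute constant $C\ge10$. With $\lambda=1/C$, it follows that $\mathrm E[e^{-\lambda\xi}]\le1-\lambda\mathrm E[\xi]+\lambda^2\mathrm E[\xi^2]\le1$. ∎

**Theorem 1.** *There are constants $\gamma>0$ and $m_0$ with the following property. Consider the walk on $\Sigma(m,n,m)$ with $m_0\le m\le n$, or on magic squares with $m=n\ge m_0$. Then*
$$T^*\ge e^{\gamma m}.$$
*If also $n\le e^{\gamma m}$, $X_0$ is uniform and $Y_0$ is fixed, then every Markovian coupling has $P(T\le e^{\gamma m})\le e^{-\gamma m}$.*

*Proof.* Let $g(X,Y)=e^{-\lambda\Psi}$ if $X$ is good and $\Phi\le\epsilon m$, and let $g=0$ otherwise. Write $g_t=g(X_t,Y_t)$. Whenever $X_t$ is good,
$$\mathrm E[g_{t+1}\mid\text{past}]\le g_t+\theta,\qquad\theta=e^{-\lambda(\epsilon m-8)/2}.\tag{4}$$
If $\Phi\le\epsilon m$, this follows from Lemma 7. Otherwise the next value of $\Phi$ exceeds $\epsilon m-8$, and so $g_{t+1}\le\theta$.

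Let $\sigma$ be the first time that $X_t$ is not good. Since $g(X,X)=1$ for good $X$, stopping (4) at $\min(t,T,\sigma)$ gives
$$P(T\le t)\le\mathrm E[g_0]+t\theta+P(\sigma\le t).$$
Take $X_0$ uniform. There are at least $2^{u/2}$ tables, of which at most $(2u+1)^m$ are within distance $\epsilon m$ of $Y_0$. Hence $\mathrm E[g_0]\le e^{-m}$. By Lemma 2, for some constant $\gamma_2>0$ and all $t\ge1$,
$$\mathrm E[g_0]+t\theta+P(\sigma\le t)\le tne^{-\gamma_2m}.\tag{5}$$
Put $\gamma=\gamma_2/10$. For $n\le e^{2\gamma m}$, both assertions follow by taking $t=\lceil e^{2\gamma m}\rceil$. For larger $n$, start from tables that differ in every column. A step affects at most four columns, so $T\ge n/4\ge e^{\gamma m}$. ∎

The argument of [9] uses a function with values in $[0,B]$ that vanishes exactly on the diagonal. If its increments off the diagonal have nonpositive mean and second moment at least $V$, then $T^*\le B^2/V$. For our tables, every such function must therefore have $B^2/V\ge e^{\gamma m}$. Contraction arguments fail as well, however widely the distances of the metric vary.

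**Corollary 1.** *Let $m$ be large and $m\le n\le e^{\gamma m}$. Let $\rho$ be any metric on $\Sigma(m,n,m)$. If every pair of tables has a coupled step with $\mathrm E[\rho(X_1,Y_1)]\le(1-\alpha)\rho(X_0,Y_0)$, then $\alpha\le e^{-\gamma m}$.*

*Proof.* Put $t=\lceil e^{4\gamma m}\rceil$ and $\eta=(1-e^{-\lambda/2})/8$. Let $\mathcal G$ be the set of starting tables for which $P(\sigma\le t)\le\eta$. By (5), $\pi(\mathcal G)=1-o(1)$ and $t\theta\le\eta$. By Lemma 1, $P(X_t\notin\mathcal G)\le\eta$ from every start.

The function $f=(1-g)1_{\{X\in\mathcal G\}}$ is nonnegative and vanishes on the diagonal. Wherever it is positive, it is at least $8\eta$. From such a pair, (4) gives
$$\mathrm E[f_t]\ge P(\sigma>t,\ X_t\in\mathcal G)-\mathrm E[g_t;\sigma>t]\ge1-2\eta-g_0-t\theta\ge f_0/2.$$
Hence $\mathrm E[f_{kt}]\ge2^{-k}f_0$ for all $k$. The state space is finite, so $f$ is bounded by a multiple of $\rho$. Letting $k\to\infty$ gives $(1-\alpha)^t\ge\frac12$, and so $\alpha\le1/t$. ∎

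## 4. BOUNDING THE COUPLING TIME FROM ABOVE

We return to $\Sigma(m,n,s)$ and assume that $n\ge d^{C_0}$ for a large absolute constant $C_0$. Write $F\lesssim G$ if $F\le d^{O(1)}G$ with an absolute exponent. Note that $2\le m\le d$ and $s\le d$. By the choice of $C_0$, $n$ is large and each hidden factor below is at most $n^{0.001}$.

We first make the tables equal up to the order of their columns, and then correct the order. Matching a symmetric statistic before the coordinates is a familiar device for mean-field chains; see [11].

### 4.1. The Coupling

Let $H(v)$ and $H'(v)$ count the columns equal to $v\in\mathcal C$ in $X$ and $Y$. Put $\mu=H-H'$ and $h=n/d$, and let $|\cdot|$ be the Euclidean norm. The pair is *balanced* if all entries of $H$ and $H'$ are within $n^{0.6}$ of $h$.

Let $v^{ab}$ be $v$ with one unit shifted from coordinate $a$ to coordinate $b$. We group moves into *reactions* $\kappa$, each of which adds a vector $\zeta_\kappa$ to $H$.

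1. A short reaction $(a,b,v)$, with $v_a>0$, has $\zeta_\kappa=\delta_{v^{ab}}-\delta_v$ and weight $H(v)$.
2. A square reaction $(a,b,v,w)$, with $a<b$ and $v_a,w_b>0$, has $\zeta_\kappa=\delta_{v^{ab}}+\delta_{w^{ba}}-\delta_v-\delta_w$ and weight $H(v)(H(w)-1_{\{v=w\}})$.

Their reverses $\bar\kappa$ are $(b,a,v^{ab})$ and $(a,b,w^{ba},v^{ab})$ respectively, and $\zeta_{\bar\kappa}=-\zeta_\kappa$.

The *basic coupling* performs each reaction in both tables with the smaller of its two weights. With the excess weight it performs the reaction in one table while the other idles; we call this an *excess step*. Each table chooses uniformly among its moves that realize the reaction. This is a valid coupling because each table moves with probability at most $\frac12$. For a balanced pair, short excess steps have weight $\lesssim|\mu|$ and square excess steps have weight $\lesssim n|\mu|$.

For a balanced pair and a reaction with $\zeta_\kappa\ne0$, we can also *steer along $\kappa$*. Put $w_0=h/2$ if $\kappa$ is short and $w_0=h^2/4$ if it is square. For each of $\kappa$ and $\bar\kappa$, remove weight $w_0$ from the joint step, and let each table perform that reaction alone with weight $w_0$. These *steering steps* have total weight $4w_0$ and add $\pm\zeta_\kappa$ to $\mu$ with a fair sign.

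Given a cap $J$, we continue until the sum of the signs reaches $1$ (success) or $-J$ (failure). By gambler's ruin, failure has probability at most $1/J$, and the expected number of steps is at most $J/(4w_0p)$. Both bounds remain true if the procedure is interrupted.

### 4.2. The Analysis

The Laplacian of Lemma 1 is $A_1=\frac12\sum_{\text{short}}\zeta_\kappa\zeta_\kappa^{\mathsf T}$. Define $A_2=\frac12\sum_{\text{square}}\zeta_\kappa\zeta_\kappa^{\mathsf T}$. Let $\Pi$ be the orthogonal projection onto the affine functions on $\mathcal C$. Square reactions preserve row sums, so they have $\Pi\zeta_\kappa=0$.

For a balanced pair, the two weights of a square reaction differ by $h(\mu(v)+\mu(w))+O(n^{0.6}|\mu|)$. Pairing each reaction with its reverse shows that, under any coupling,
$$\langle\Delta\mu\rangle=-A_1\mu-hA_2\mu+z,\qquad\Pi z=0,\quad|z|\lesssim n^{0.6}|\mu|.\tag{6}$$

**Lemma 8.** *Under the basic coupling, the expected time until $|\mu|\le n^{0.02}$ or the pair is unbalanced is at most $8n^3/p$.*

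*Proof.* Put $x=|\Pi\mu|$ and $y=|\mu-\Pi\mu|$. Since $\Pi\mu$ is orthogonal to the constants, the gap of $A_1$ gives $x^2\lesssim\Pi\mu\cdot A_1\Pi\mu$.

We claim also that $y^2\lesssim\mu\cdot A_2\mu$. Let $q$ be the maximum of $|\zeta_\kappa\cdot\mu|$ over square reactions. Fix $a<m$. The reaction $(a,m,v,(v')^{am})$ shows that the values of $\mu(v^{am})-\mu(v)$ at any two admissible $v,v'$ differ by at most $q$. Shifting the units of $v$ one at a time to coordinate $m$, we find that $\mu$ is everywhere within $sq$ of an affine function. Hence $y\le\sqrt d\,sq$, which proves the claim.

Let $V=|\mu|^2+n^{0.99}x^2$ and $P=n^{0.001}$. Only short steps change $x$, so
$$\big\langle|\Delta\mu|^2+n^{0.99}|\Pi\Delta\mu|^2\big\rangle\lesssim n|\mu|.$$
Together with (6) and $\|A_1\|\lesssim1$, this gives
$$\langle\Delta V\rangle\le-\frac{ny^2}P-\frac{n^{0.99}x^2}P+Pn^{0.99}xy+Pn^{0.6}|\mu|^2+Pn|\mu|.$$
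Since $Pxy\le x^2/(2P)+P^3y^2/2$, the first three terms sum to at most $-\frac12n^{0.989}|\mu|^2$. Thus $\langle\Delta V\rangle\le-1$ for balanced pairs with $|\mu|>n^{0.02}$. As $0\le V\le8n^3$, optional stopping completes the proof. ∎

**Lemma 9.** *Suppose $|\mu|\le n^{0.02}$. There is a coupling, run for an expected $O(1/p)$ steps, that with probability $1-O(n^{-0.01})$ reaches either $\mu=0$ or an unbalanced pair.*

*Proof.* We stop as soon as the pair is unbalanced. There are two stages.

*Stage 1: equalizing the row sums.* Their difference $\sum_v\mu(v)v$ has coordinate sum zero and $\ell^1$ norm at most $n^{0.03}$. It can be cancelled by adding to $\mu$ the vectors of at most $n^{0.03}$ short reactions. Steer along these in turn, with cap $\lceil n^{0.04}\rceil$. Give up if steering fails, if a short excess step occurs, or if $|\mu|>n^{0.1}$.

Steering fails with probability at most $n^{-0.01}$. The expected duration is $\lesssim n^{-0.93}/p$, so a short excess step occurs with probability $\lesssim n^{-0.83}$. By (6) and the positive semidefiniteness of $A_1$ and $A_2$, throughout this stage
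$$\langle\Delta(|\mu|^2)\rangle\lesssim n^{0.6}|\mu|^2+n|\mu|+n\lesssim n^{1.1}.$$
At its end, therefore, $\mathrm E|\mu|^2\lesssim n^{0.17}$, and $|\mu|>n^{0.1}$ has probability $\lesssim n^{-0.03}$. If the stage is completed, the row sums agree and $|\mu|\le n^{0.1}$.

*Stage 2: removing $\mu$.* The positive and negative parts of $\mu$ now count the columns of two arrays $F,F'$ with the same margins, each having $\|\mu\|_1/2$ columns. If $F\ne F'$, choose in succession cells with $F_{ai}>F'_{ai}$, $F_{aj}<F'_{aj}$ and $F_{bj}>F'_{bj}$. The move $[a,i;b,j]$ is legal for $F$ and lowers $\|F-F'\|_1$ by at least two. It follows that $-\mu$ is a sum of at most $s\|\mu\|_1\le n^{0.11}$ nonzero vectors of square reactions.

Steer along these in turn, with cap $\lceil n^{0.12}\rceil$. Give up if steering fails or if any excess step occurs. Until then $|\mu|\le n^{0.13}$, and the expected duration is $\lesssim n^{-1.77}/p$. An excess step therefore occurs with probability $\lesssim n^{-0.64}$. Steering fails with probability at most $n^{-0.01}$. If the stage is completed, $\mu=0$. ∎

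**Theorem 2.** *There is an absolute constant $C_0$ such that the walk on $\Sigma(m,n,s)$ has $T^*=O(n^7)$ whenever $n\ge\binom{s+m-1}{m-1}^{C_0}$. In particular, this holds when $s=m\le(\ln n)/(C_0\ln4)$.*

*Proof.* Run the copies independently for $\tau(1/100)\le n^4$ steps. Then apply the couplings of Lemmas 8 and 9 in turn, for at most $n^7$ further steps.

Under $\pi$, each $H(v)$ is binomial with mean $h$. By Hoeffding's inequality, balance fails during these further steps with probability at most
$$0.02+4d(n^7+1)e^{-2n^{0.2}}.$$
Since $1/p\le n^3$, the two lemmas use an expected $O(n^6)$ steps. The attempt therefore reaches $\mu=0$ with probability at least $\frac12$. Repeating it until it succeeds takes expected time $O(n^7)$.

Once $\mu=0$, choose a permutation $\varphi$ such that the columns satisfy $Y_j=X_{\varphi(j)}$, with $\varphi(j)=j$ whenever $X_j=Y_j$. Let $Y$ copy the moves of $X$ through $\varphi$ for $\tau(1/(2d))\le n^4$ steps. Columns that were equal stay equal. If $\varphi(j)\ne j$, then at the end $X_j=X_{\varphi(j)}=Y_j$ with probability at least $1/d-1/(2d)$. Choose $\varphi$ afresh and repeat. The tables coincide after an expected number of at most $2dn$ rounds. ∎

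## 5. CONCLUDING REMARKS

The walk on $\Sigma(m,n,m)$ mixes in polynomial time for all $2\le m\le n$. Its best Markovian coupling is polynomial when $m$ is at most a small multiple of $\ln n$, and is superpolynomial in $m$, $n$ and $N$ when $m/\ln n\to\infty$. A general polynomial bound for this walk therefore cannot come from the meeting time of a Markovian coupling.

The coupling of Theorem 2 relies on Lemma 1, so it is not an independent proof of rapid mixing. We have not determined what happens when $m$ is a large constant multiple of $\ln n$, or whether the exponent in Theorem 1 has the right order. Our results also leave open whether this walk has a polynomial Markovian coupling for each fixed $m\ge3$ and arbitrary margins.
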